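# Which permutation groups can estimate the spectrum of a density operator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyl and Werner estimate the spectrum of a $d$-level density operator from $N$ copies by measuring the irreducible representation of the symmetric group, and their error exponent is optimal. We ask which subgroups give the same exponent. For $d\ge3$ we determine them all: the subgroup must contain the alternating groups on the parts of a partition of the copies into $o(N)$ sets, so that its order is superexponential. For qubits a group of order $4^{N+o(N)}$ suffices. The difference is explained by a characterization of the von Neumann entropy: in every dimension, a smooth function of the spectrum can be estimated with the optimal exponent by groups of exponential order if and only if it is a function of the entropy.

## I. Introduction

The eigenvalues of a density operator $\rho$ are encoded in the way its copies respond to being permuted. A swap of two copies has expectation $\operatorname{tr}\rho^2$, longer cycles give the higher power sums, and every basis-independent observable on $N$ copies is a linear combination of permutations. Keyl and Werner [1] (see also [2]) showed that the Young frame labeling the irreducible representation of the symmetric group estimates the spectrum. Errors are exponentially unlikely, with the relative entropy as rate function, and no consistent estimator has a better rate [3].

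This result has since been given short proofs [4,5] and extended from the unitary group to other compact groups [6]. Its behavior in large dimension has been studied [7,8], and so have simpler ways of performing the measurement [9]. In all this work the permutation group is the full symmetric group. Subgroups have been considered for the simpler tasks of testing whether states are equal or pure. Kada, Nishimura and Yamakami [10] used the cyclic group. Bradshaw, LaBorde and Wilde [11] and Buhrman, Grinko, Verduyn Lunel and Weggemans [12] analyzed, for an arbitrary subgroup, the test that projects onto its invariant vectors.

Here we allow every observable built from the permutations in a subgroup, and ask for which subgroups the theorem of Keyl and Werner remains true. We know of no earlier treatment of this question.

A simple example shows what can go wrong. Tie the copies together in pairs and permute only the pairs. This measures the spectrum of $\rho\otimes\rho$, but does not reveal which of its eigenvalues is which product $r_ir_j$. For a qubit the order of these products is known in advance. For a qutrit it is not, because $r_2^2$ may lie on either side of $r_1r_3$. We show that this ambiguity lowers the exponent, and that it is present in every group which lacks large alternating subgroups on a positive fraction of the copies.

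The ambiguity is the one that allows work to be extracted from several copies of a passive state which is not a Gibbs state [13,14]. We borrow that mechanism and combine it with a structure result for arbitrary permutation groups.

## II. Statement of the Results

Let $\mathcal H=\mathbf C^d$ with $2\le d<\infty$, and let $\Sigma$ be the set of probability vectors $s_1\ge\dots\ge s_d\ge0$. We write
$$H(s)=-\sum_j s_j\ln s_j,\qquad I(s|r)=\sum_j s_j(\ln s_j-\ln r_j).$$
Our observables are basis independent, so we take $\rho$ and $\sigma$ to be diagonal, with spectra $r,s\in\Sigma$. The product basis of $\mathcal H^{\otimes N}$ is labeled by words. A word has *content* $\mu$ if the letter $j$ occurs $\mu_j$ times, and $r^\mu=\prod_jr_j^{\mu_j}$.

For a subgroup $G\le\mathbf S_N$, let $\mathcal A(G)$ be the span of the permutation operators $S_g$, $g\in G$. If a procedure touches the copies only through permutations from $G$, controlled by ancillas in any way, then its measurement operators lie in $\mathcal A(G)$.

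Let $\pi$ run over the irreducible representations of $G$ occurring in $\mathcal H^{\otimes N}$. Let $m_\pi$ be the multiplicity of $\pi$, and $m_\pi(\mu)$ its multiplicity in the span of the words of content $\mu$. A measurement of $\pi$ on $\rho^{\otimes N}$ has the distribution
$$K_r(\pi)=\dim\pi\cdot\chi_\pi(r),\qquad \chi_\pi(x)=\sum_\mu m_\pi(\mu)x^\mu .$$
Orthogonality of characters gives
$$\sum_\pi\chi_\pi(x)\chi_\pi(y)=\frac1{|G|}\sum_{g\in G}\ \prod_{\text{cycles }c\text{ of }g}\Big(\sum_jx_j^{|c|}\Big)\Big(\sum_jy_j^{|c|}\Big).\tag{1}$$
Let $Z_q(G)\ge q^N/|G|$ be the number of orbits of $G$ on $\{1,\dots,q\}^N$. By (1) and Burnside's lemma, $\sum_\pi m_\pi^2=Z_{d^2}(G)$.

Now consider a sequence $G_N\le\mathbf S_N$ and a continuous map $F:\Sigma\to\mathbf R^k$. We call the sequence **efficient for $F$** if there are positive operator valued measures $E_N$ on $F(\Sigma)$, with values in $\mathcal A(G_N)$, such that
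$$\limsup_{N\to\infty}\frac1N\ln\operatorname{tr}\big(E_N(\Delta)\rho^{\otimes N}\big)\le-\inf\{I(s|r):F(s)\in\Delta\}\tag{2}$$
for every $r\in\Sigma$ and every closed $\Delta$. When $F$ is the identity we simply say **efficient**. By [1], the sequence $\mathbf S_N$ is efficient.

A weaker requirement involves only two non-singular spectra. The sequence **attains** $(s,r)$ if for every $\varepsilon>0$ there are $c>0$ and operators $0\le T_N\le\mathbf 1$ in $\mathcal A(G_N)$ such that, for large $N$,
$$\operatorname{tr}\big((\mathbf 1-T_N)\sigma^{\otimes N}\big)\le e^{-cN},\qquad \operatorname{tr}\big(T_N\rho^{\otimes N}\big)\le e^{-N(I(s|r)-\varepsilon)}.\tag{3}$$
Take $T_N=E_N(\Delta)$, with $\Delta$ a small closed ball around $F(s)$. Compactness of $\Sigma$ then gives the following observation.

$(*)$ *If the sequence is efficient for $F$, and $s$ minimizes $I(\cdot|r)$ on the set where $F=F(s)$, then it attains $(s,r)$.*

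Finally, let $t(G)$ be the least number of parts in a partition of the points into sets $B$ with $\mathrm{Alt}(B)\le G$. Here $\mathrm{Alt}(B)$ fixes every point outside $B$, and singletons are allowed. For a group on $n$ points with $t(G)=t$ we have
$$|G|\ge2^{-t}\prod_B|B|!\ge2^{-t}\,\frac{n!}{t^n}\ge\Big(\frac n{2et}\Big)^n.\tag{4}$$

**Theorem 1.** *Let $d\ge3$, and let $s,r$ be non-singular with $(s_2^2-s_1s_3)(r_2^2-r_1r_3)<0$. The following are equivalent:*

*(a) $(G_N)$ is efficient;*

*(b) $(G_N)$ attains $(s,r)$;*

*(c) $t(G_N)=o(N)$.*

Thus for qutrits the single pair $s=(0.7,0.2,0.1)$, $r=(0.6,0.3,0.1)$ decides the question. By (4), efficiency forces $|G_N|^{1/N}\to\infty$. Much smaller groups are enough for the entropy.

**Theorem 2.** *For every $G\le\mathbf S_N$, $r\in\Sigma$ and $\Delta\subset[0,\ln d]$,*
$$K_r\Big\{\pi:\ \tfrac1N\ln\dim\pi\in\Delta\Big\}\le Z_{d^2}(G)\,\exp\Big(-N\inf_{H(s)\in\Delta}I(s|r)\Big).$$
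*There are groups with $|G_N|=d^{2N+o(N)}$ and $Z_{d^2}(G_N)=e^{o(N)}$. They are efficient for $H$, and for $d=2$ they are efficient.*

For $G=\mathbf S_N$ this entropy estimator was used by Matsumoto and Hayashi [15]. We say that $(G_N)$ has *exponential order* if $|G_N|\le C^N$ for some $C$. Such groups cannot go beyond the entropy.

**Theorem 3.** *(a) A non-singular pair $(s,r)$ is attained by some sequence of exponential order if and only if the vectors $\ln s$, $\ln r$ and $(1,\dots,1)$ are linearly dependent.*

*(b) Let $F:\Sigma\to\mathbf R$ be continuous, and $C^2$ in the interior of $\Sigma$. Some sequence of exponential order is efficient for $F$ if and only if $F$ is a function of $H$.*

It remains to ask how small the group can be for qubits. The proof in [1] shows more than (2): every single Young frame carries the same evidence as a classical sample with the corresponding frequencies. Accordingly, we call $(G_N)$ **uniformly efficient** if there are $s_N(\pi)\in\Sigma$ such that, for any two non-singular $r,r'$,
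$$\ln\frac{K_r(\pi)}{K_{r'}(\pi)}=N\,s_N(\pi)\cdot(\ln r-\ln r')+o(N)\quad\text{uniformly in }\pi.\tag{5}$$

**Theorem 4.** *Let $d=2$.*

*(a) $(G_N)$ is uniformly efficient if and only if $Z_4(G_N)=e^{o(N)}$. Such a sequence is efficient, and its least possible order is $4^{N+o(N)}$.*

*(b) If $(G_N)$ is efficient, then $Z_2(G_N)=e^{o(N)}$, and hence $|G_N|\ge2^{N-o(N)}$.*

Babai and Pyber [16] proved that $Z_2(G)$ is exponentially large when the alternating composition factors of $G$ have bounded degree. Hence no sequence of solvable groups is efficient, even for qubits. This includes cyclic groups and the iterated wreath products of $\mathbf S_2$ considered in [12].

## III. Proof

### A. Groups that suffice

We first prove (c)⇒(a) in Theorem 1. Take a partition into $t=o(N)$ sets $B$ with $\mathrm{Alt}(B)\le G_N$, and ignore the sets with $|B|\le d^2$. The others contain $N'=N-o(N)$ points.

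On such a set $B$, let $P_Y$ be the projection belonging to a Young frame $Y$ with at most $d$ rows, and let $Y'$ be the transposed frame. The characters of $Y$ and $Y'$ differ by the sign character, so $P_Y+P_{Y'}$ is a combination of even permutations. Also $P_{Y'}=0$, because $Y'$ has $Y_1>d$ rows. Hence $P_Y\in\mathcal A(G_N)$. We measure the frame on each set, and take the sum of the frames, divided by $N'$, as the estimate.

For $n=|B|$ the standard bound [4,5] is
$$\operatorname{tr}(P_Y\rho^{\otimes n})\le(n+1)^{d^2}\,\frac{n!}{Y_1!\cdots Y_d!}\,r^Y .$$
So the probability that the frames add up to $\mu$ is at most $\prod_B(|B|+1)^{d^2}$ times the probability that $N'$ classical samples from $r$ have content $\mu$. The first factor is at most $(1+N/t)^{d^2t}=e^{o(N)}$, and the second is at most $e^{-N'I(\mu/N'|r)}$. There are polynomially many $\mu$, so (2) follows. The implication (a)⇒(b) is a case of $(*)$.

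For Theorem 2, let $K_r(\pi)>0$ and $h=N^{-1}\ln\dim\pi$. Choose $\mu$ with $m_\pi(\mu)>0$ so that $r^\mu$ is maximal. There are at most $e^{NH(\mu/N)}$ words of content $\mu$, so $h\le H(\mu/N)$. Sort $\mu/N$ in decreasing order, then move it along the segment to $(1,0,\dots,0)$ until its entropy is $h$. Neither step decreases its scalar product with $\ln r$. The resulting $s\in\Sigma$ has $H(s)=h$ and
$$K_r(\pi)\le m_\pi\,e^{Nh}\,r^\mu\le m_\pi\,e^{-NI(s|r)} .$$
Summing over $\pi$, with $\sum m_\pi\le Z_{d^2}(G)$, proves the inequality.

To construct the groups, let $b$ be the largest integer with $b\,d^{2b}\le N$, and let $m=\lfloor N/b\rfloor$. Then $d^{2b}\le m\le2d^{2b+2}$ and $m=o(N)$. Let $G_N\cong\mathbf S_m$ permute $m$ disjoint ordered $b$-tuples and fix the remaining points. Its order satisfies $\ln m!=2N\ln d+O(m)$. An orbit on $\{1,\dots,d^2\}^N$ is specified by a multiset of $m$ words of length $b$, together with fewer than $b$ further letters. Therefore
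$$Z_{d^2}(G_N)\le\binom{m+d^{2b}-1}{m}d^{2b}\le m\,4^m=e^{o(N)} .$$
For $d=2$ the entropy is a homeomorphism from $\Sigma$ onto $[0,\ln2]$, so efficiency for $H$ implies efficiency. This proves Theorem 2.

### B. Activation

Fix non-singular $s,r$. Let $\mu,\nu$ be contents of words of length $b$ which $s$ and $r$ rank in opposite order:
$$(s^\mu-s^\nu)(r^\mu-r^\nu)<0.\tag{6}$$
By an *exchange* we mean a unitary $u$ on $\mathcal H^{\otimes b}$ which swaps $M\ge1$ orthonormal vectors of content $\mu$ with $M$ orthonormal vectors of content $\nu$, and fixes their orthogonal complement. It satisfies
$$\gamma:=\operatorname{tr}\big[(u\sigma^{\otimes b}u^*-\sigma^{\otimes b})\ln\rho^{\otimes b}\big]=M(s^\mu-s^\nu)(\ln r^\nu-\ln r^\mu)>0 .$$

**Lemma 5.** *Fix an exchange $u$ and $\delta>0$. Suppose that, for infinitely many $N$, there are at least $\delta N$ disjoint $b$-tuples such that the operator $U$ which applies $u$ to each of them commutes with a subgroup $J_N\le G_N$ of index $e^{o(N)}$. Suppose also that $J_N=G_N$, or that $u$ is a permutation matrix in the product basis. Then $(G_N)$ does not attain $(s,r)$.*

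*Proof.* Suppose that (3) holds with $\varepsilon=\gamma\delta/4$. Let $\sigma'$ be obtained from $\sigma^{\otimes N}$ by replacing all eigenvalues above $e^{-N(H(s)-\varepsilon)}$ by zero. Then $\operatorname{tr}\sigma'\to1$. Let $Q$ be the spectral projection of $\rho^{\otimes N}$ for the eigenvalues at least $e^{N(s\cdot\ln r+3\varepsilon)}$. Both operators are diagonal and commute with all permutations.

In the product state $U\sigma^{\otimes N}U^*$, the observable $\ln\rho^{\otimes N}$ has mean at least $N(s\cdot\ln r+4\varepsilon)$ and variance $O(N)$. Hence $\operatorname{tr}(QU\sigma'U^*)\to1$. Put
$$\bar U=\frac1{|G_N|}\sum_{g\in G_N}S_gUS_g^*,\qquad W=Q\bar U,\qquad\omega=W\sigma'W^* .$$
If $J_N=G_N$, then $\bar U=U$. If $u$ is a permutation matrix, every term of the average has non-negative entries, so $\bar U\ge U/[G_N:J_N]$ entry by entry. In both cases, summing over words $v,w$,
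$$\operatorname{tr}\omega=\sum_{v,w}Q_{vv}\,|\bar U_{vw}|^2\,\sigma'_{ww}\ge\frac{\operatorname{tr}(QU\sigma'U^*)}{[G_N:J_N]^2}=e^{-o(N)}.\tag{7}$$

On the other hand, $W$ is a contraction which commutes with $G_N$, and hence with $T_N$. This gives
$$\operatorname{tr}\big((\mathbf 1-T_N)\omega\big)\le\operatorname{tr}\big((\mathbf 1-T_N)\sigma'\big)\le e^{-cN}.$$
Moreover
$$\omega\le e^{-N(H(s)-\varepsilon)}Q\le e^{N(I(s|r)-2\varepsilon)}\rho^{\otimes N},$$
so $\operatorname{tr}(T_N\omega)\le e^{-\varepsilon N}$. Thus $\operatorname{tr}\omega$ is exponentially small, which contradicts (7). ∎

### C. Groups without large alternating subgroups

The tuples needed in Lemma 5 are supplied by the following result.

**Proposition 6.** *Consider a sequence of permutation groups $G$ on $n\to\infty$ points, with $t(G)\ge\varepsilon n$ for a fixed $\varepsilon>0$. There are $\delta>0$ and a subsequence along which one of the following holds.*

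*(A) For a fixed $b\ge2$, the group $G$ permutes a family of at least $\delta n$ disjoint sets of size $b$.*

*(B) A subgroup of index $e^{o(n)}$ permutes a family of at least $\delta n$ disjoint ordered pairs.*

*Proof.* We use Maróti's bound [17]: a primitive group of degree $k$ which does not contain $\mathrm{Alt}(k)$ has order less than $50k^{\sqrt k}$. The other tools are standard [18]. A non-abelian minimal normal subgroup is a direct product of conjugate simple groups, and its own normal subgroups are products of some of these. For $k\ge7$, the non-trivial actions of $\mathrm{Alt}(k)$ have degree at least $k$, and the one of degree $k$ is unique up to equivalence.

Fix $\eta>0$. Choose $L\ge\max(7,6/\varepsilon)$ so large that
$$k+1\le e^{\eta k}\ \text{ and }\ 50k^{\sqrt k}\le e^{\eta k}\quad(k>L),\qquad 50k^{\sqrt k}\le e^{\eta Lk}\quad(k\ge1).$$

Call an invariant set $X$ *paired* if it contains a family of at least $|X|/3$ disjoint ordered pairs which has at most $e^{\eta|X|}$ images under the group. This holds, for example, if $|X|\ge2$ and the group induced on $X$ has order at most $e^{\eta|X|}$.

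Pairings can be glued. Suppose the group permutes the parts of a partition of $X$, and each part is paired for its stabilizer. Choose a family in one part of each orbit of parts, and transport it to the other parts by group elements. On a part $\Gamma$, the images of the union have at most $e^{\eta|\Gamma|}$ different restrictions. So $X$ is paired.

Call a transitive group *full* if it contains $A=\prod_B\mathrm{Alt}(B)$ for a system of blocks $B$ of size greater than $L$. A single block is allowed. The subgroup $A$ is then minimal normal and has trivial centralizer, so it lies in every non-trivial normal subgroup. We call it the socle.

**Step 1.** *Let a permutation group on $X$ have a normal subgroup $M$ which is a direct product of non-abelian simple groups. Suppose that each orbit $B$ of $M$ has size greater than $L$, that $M$ induces $\mathrm{Alt}(B)$ on it, and that each simple factor has at least two non-trivial orbits. Then $X$ is paired.*

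Exactly one simple factor acts non-trivially on each orbit of $M$. So the supports of the factors partition $X$ and are permuted by the group. By gluing, it suffices to treat the support of one factor $S\cong\mathrm{Alt}(a)$.

This support is a grid $\{1,\dots,a\}\times\{1,\dots,k\}$, with $k\ge2$ and with $S$ acting on the first coordinate. Its stabilizer normalizes $S$. It therefore permutes the orbits of $S$, and also the classes of points with a common stabilizer in $S$. Hence it acts through $\mathbf S_a\times\mathbf S_k$. Choose a maximal family of disjoint ordered pairs in the shorter coordinate, and repeat it for each value of the other coordinate. This gives at least $ak/3$ pairs, with at most $\min(a,k)!\le a^k\le e^{\eta ak}$ images.

**Step 2.** *Let a group act transitively on $\Omega$, where $|\Omega|\ge2$. If it is not full and has no block of size between $2$ and $L$, counting $\Omega$ as a block, then $\Omega$ is paired.*

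Take a chain of blocks $\{x\}=B_0\subset B_1\subset\dots\subset B_\ell=\Omega$ which cannot be refined. Let $T_i$ be the group induced on $B_i$ by its stabilizer, and let $i\ge1$ be least such that $T_i$ is not full. By gluing, it suffices to show that $B_i$ is paired.

If $i=1$, then $T_1$ is primitive of degree greater than $L$ and does not contain the alternating group. Its order is at most $e^{\eta|B_1|}$, and we are done. Now let $i\ge2$ and $\Gamma=B_{i-1}$. The group $T_i$ acts primitively on the $k$ translates of $\Gamma$ in $B_i$.

Suppose first that this action is faithful. If its image does not contain $\mathrm{Alt}(k)$, then $|T_i|\le e^{\eta Lk}\le e^{\eta|B_i|}$. Otherwise the stabilizer of $\Gamma$ is $\mathrm{Alt}(k-1)$ or $\mathbf S_{k-1}$, and it induces the full group $T_{i-1}$ on $\Gamma$. Comparing orders gives $k-1>L$, and transitivity on $\Gamma$ then gives $|\Gamma|\ge k-1$. Again $|T_i|\le(|\Gamma|+1)^k\le e^{\eta|B_i|}$.

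Suppose next that the action has a non-trivial kernel, and let $M$ be a minimal normal subgroup of $T_i$ inside it. On each translate of $\Gamma$, the group $M$ induces a non-trivial normal subgroup of a full group, so the induced group contains the socle. Hence $M$ is a product of non-abelian simple groups. The socle is a direct factor of the group induced by $M$ and has trivial centralizer, so the two coincide.

Thus the orbits of $M$ have size greater than $L$, and $M$ induces the alternating group on each. Its simple factors are conjugate in $T_i$. If each had only one non-trivial orbit, $T_i$ would be full. So Step 1 applies.

**Step 3.** *Let $X_1$ be the union of those orbits of $G$ which have a block of size between $2$ and $L$. There is a paired set $X_2$, possibly empty, with*
$$t(G)\le3\big(|X_1|+|X_2|+1+n/L\big).\tag{8}$$

Write $\ker X$ for the kernel of the action of $G$ on an invariant set $X$. From the complement of $X_1$ we put the following into $X_2$:

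- the fixed points, if there are at least two;
- the non-trivial orbits on which $G$ is not full, which are paired by Step 2;
- every class of two or more full orbits with a common kernel.

Step 1 applies to the union of such a class. Indeed, the group induced on the union restricts isomorphically to each of the orbits, so each simple factor of its unique minimal normal subgroup moves one block in each orbit. Hence $X_2$ is paired.

The remaining full orbits form a family $\mathcal F$, and their kernels are distinct. Let $R$ be the complement of their union, so that $|R|\le|X_1|+|X_2|+1$. For $\Omega\in\mathcal F$ let $A_\Omega$ be the socle of the induced group. Since $A_\Omega$ is perfect, taking commutators shows:

(†) If two normal subgroups of $G$ act non-trivially on $\Omega$, so does their intersection.

Call $\Omega\in\mathcal F$ *good* if the kernel of its complement acts non-trivially on $\Omega$, and *bad* otherwise. If $\Omega$ is good, that kernel contains $A_\Omega$, so $\mathrm{Alt}(B)\le G$ for each of the corresponding blocks $B$. We must bound the total size of the bad orbits.

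Let $V$ consist of the points of $R$ and of the blocks $B$ of all orbits in $\mathcal F$, each block counted as one element. Then $|V|\le|R|+n/L$. We claim that $D=\ker V$ acts trivially on each bad orbit $\Omega$.

By (†), $\ker\Omega$ contains either $\ker R$, or $\ker\Omega'$ for some other $\Omega'\in\mathcal F$. In the first case the claim is clear. In the second case the inclusion is strict, so $\ker\Omega$ contains the whole preimage of $A_{\Omega'}$ in $G$. That preimage contains $[D,D]$, because $D$ stabilizes each block of $\Omega'$. Thus $D$ induces an abelian normal subgroup on $\Omega$. Such a subgroup cannot contain $A_\Omega$, so it is trivial, as claimed.

List the bad orbits $\Omega_1,\dots,\Omega_p$ by non-increasing size of their kernels. Put $D_0=G$ and $D_i=\bigcap_{j\le i}\ker\Omega_j$. For $j<i$ the group $\ker\Omega_j$ acts non-trivially on $\Omega_i$, because the kernels are distinct. By (†), so does $D_{i-1}$. Hence $|A_{\Omega_i}|$ divides $[D_{i-1}:D_i]$. Since $D\le D_p$, the product $\prod_i|A_{\Omega_i}|$ divides $[G:D]$, which divides $|V|!$.

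We compare the exponents of the prime $3$. In $|\mathrm{Alt}(B)|$ the exponent is at least $\lfloor|B|/3\rfloor\ge|B|/4$, and in $|V|!$ it is at most $|V|/2$. So the bad orbits contain at most $2|V|$ points. Partition all points into the blocks of the good orbits and singletons. This gives $t(G)\le n/L+|R|+2|V|$, which implies (8).

To finish, suppose that (A) holds along no subsequence. Then $|X_1|=o(n)$. From (8) and $L\ge6/\varepsilon$ we get $|X_2|\ge\varepsilon n/7$ for large $n$. So there is a family of at least $\varepsilon n/21$ disjoint ordered pairs whose stabilizer has index at most $e^{\eta n}$. The constant $\varepsilon/21$ does not depend on $\eta$, and letting $\eta$ tend to zero slowly gives (B). ∎

### D. Completion of Theorems 1 and 3

Suppose that (c) of Theorem 1 fails. Then Proposition 6 applies along a subsequence. For every $b\ge2$, the contents
$$\mu=(b-2,2,0,0,\dots),\qquad\nu=(b-1,0,1,0,\dots)$$
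satisfy (6), by the hypothesis on $s$ and $r$.

In case (A), let $u$ exchange the symmetric unit vectors of these two contents. It commutes with the permutations of its $b$ positions, so $U$ commutes with $G_N$. In case (B), let $b=2$ and let $u$ exchange the words $22$ and $13$. This is a permutation matrix, and $U$ commutes with the subgroup that permutes the ordered pairs. In either case Lemma 5 shows that (b) fails. Theorem 1 is proved.

For Theorem 3(a), suppose first that the three vectors are dependent. Then $r$ is uniform, or $s_j\propto r_j^\beta$ with $\beta\ge0$. We claim that $s$ minimizes $I(\cdot|r)$ among the spectra $p$ with $H(p)=H(s)$. This is clear if $r$ or $s$ is uniform. Otherwise it follows from
$$\beta\,\big(I(p|r)-I(s|r)\big)=(s-p)\cdot\ln s=I(p|s)\ge0 .$$
By $(*)$, the groups of Theorem 2 attain $(s,r)$.

Now suppose that the vectors are independent and that $|G_N|\le C^N$. We claim that for arbitrarily large $b$ there are $\delta>0$ and a subsequence along which a subgroup $J_N$ of index $e^{o(N)}$ permutes $n\ge\delta N$ disjoint sets of size $b$.

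This is trivial for $b=1$. If it holds for $b$, the group induced by $J_N$ on the $n$ sets has order at most $C^{n/\delta}$. By (4) it satisfies the hypothesis of Proposition 6. In either case of the proposition, taking unions of the sets proves the claim for some multiple $b'b$ with $b'\ge2$.

Let $\tau$ be the cyclic shift of the $d$ letters. The map $\mathbf 1-\tau$ is invertible on the vectors with zero sum. By independence, those zero-sum $v$ with $v\cdot\ln s>0>v\cdot\ln r$ form a non-empty open cone. Hence $p-\tau p$ lies in this cone for a non-empty open set of probability vectors $p$. For all large $b$ this set contains a point $\mu/b$ with $\mu$ integral, and then $\mu$ and $\nu=\tau\mu$ satisfy (6).

Let $u$ apply $\tau$ letter by letter to the words of content $\mu$, apply $\tau^{-1}$ to those of content $\nu$, and fix all other words. This exchange is a permutation matrix and commutes with the permutations of its $b$ positions. By the claim and Lemma 5, $(s,r)$ is not attained. This proves (a).

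In Theorem 3(b), sufficiency follows from Theorem 2. For necessity, let $s$ be an interior point of $\Sigma$, and let $g$ be the gradient of $F$ at $s$. By Taylor's theorem and compactness, there is a constant $C'$ with $|g\cdot(p-s)|\le C'|p-s|^2$ whenever $F(p)=F(s)$. Define $r_j\propto s_je^{-\varepsilon g_j}$, which lies in $\Sigma$ for small $\varepsilon>0$. Then
$$I(p|r)-I(s|r)=I(p|s)+\varepsilon\,g\cdot(p-s).$$
By Pinsker's inequality this is non-negative on the level set when $\varepsilon$ is small. So $(s,r)$ is attained, by $(*)$. Part (a) now shows that $g$ is a combination of $\ln s$ and $(1,\dots,1)$. In other words, $dF$ is a multiple of $dH$ at every interior point.

The level sets of $H$ in the interior are connected. Indeed, along each curve $\beta\mapsto s^\beta/\sum_js_j^\beta$, $\beta>0$, the entropy decreases strictly from $\ln d$ to $0$, and following these curves retracts the convex interior onto any given level set. Hence $F=\varphi\circ H$ in the interior, with $\varphi$ continuous on $(0,\ln d)$. By continuity this extends to all of $\Sigma$, since the two extreme level sets are single points. Theorem 3 is proved.

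### E. Qubits

Suppose that $Z_4(G_N)=e^{o(N)}$, so that $m_\pi\le e^{o(N)}$ uniformly. Among the contents with $m_\pi(\mu)>0$, choose the one with the largest $\mu_1$. By symmetry in the two letters, $\mu/N\in\Sigma$. For all $r\in\Sigma$ we have $r^\mu\le\chi_\pi(r)\le m_\pi r^\mu$, which gives (5). The sequence is efficient by Theorem 2.

Conversely, assume (5) and fix $0<x<1$. Since $\chi_\pi$ is homogeneous of degree $N$,
$$\ln\chi_\pi(1,x)-\ln\chi_\pi(1,1)=N\,s_N(\pi)_2\ln x+o(N).$$
Using this for $x$ and for $x^2$ gives, uniformly in $\pi$,
$$\chi_\pi(1,1)\,\chi_\pi(1,x^2)\le e^{o(N)}\chi_\pi(1,x)^2 .$$
We sum over $\pi$ and apply (1). With $a_j=(1+x^j)^2$ and $b_j=2(1+x^{2j})$, the result is
$$\frac1{|G_N|}\sum_g\prod_cb_{|c|}\le e^{o(N)}\Lambda,\qquad\Lambda:=\frac1{|G_N|}\sum_g\prod_ca_{|c|}=\sum_\pi\chi_\pi(1,x)^2.$$
Now $1\le a_j\le4$ and $b_j-a_j=(1-x^j)^2\ge(1-x)^2$. So $b_j\ge a_j^\theta$ for all $j$, where $\theta>1$ is defined by $4^{\theta-1}=1+(1-x)^2/4$. Jensen's inequality gives $\Lambda^\theta\le e^{o(N)}\Lambda$, and hence $\Lambda\le e^{o(N)}$.

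Since $\chi_\pi(1,x)\ge m_\pi x^N$, we obtain $Z_4(G_N)\le x^{-2N}e^{o(N)}$. Letting $x\to1$ proves that $Z_4(G_N)=e^{o(N)}$. The statement about the order follows from $Z_4(G)\ge4^N/|G|$ and Theorem 2. This proves Theorem 4(a).

For (b), let $T_N=E_N(\{s:H(s)\le\varepsilon\})$. The $G_N$-invariant vectors form a space of dimension $Z_2(G_N)$, on which $T_N$ acts as a scalar. That scalar equals $\operatorname{tr}(T_N\rho^{\otimes N})$ for pure $\rho$, so it tends to $1$ by (2). Applying (2) to the maximally mixed state gives
$$(1-o(1))\,2^{-N}Z_2(G_N)\le2^{-N}\operatorname{tr}T_N\le e^{-N(\ln2-\varepsilon)+o(N)} .$$
As $\varepsilon>0$ is arbitrary, $Z_2(G_N)=e^{o(N)}$. ∎

## IV. Discussion

For $d\ge3$ the classification is complete, and it does not depend on $d$. Whenever a group is efficient, the optimal exponent is already reached by measuring Young frames on large batches of copies and adding them.

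For qubits one question remains. The constant $4$ is optimal under the uniform requirement (5). It is also optimal for the estimator of Theorem 2, since consistency at the maximally mixed state requires a representation of dimension $2^{N-o(N)}$. For an arbitrary estimator satisfying only (2), we have shown that the least possible growth rate $|G_N|^{1/N}$ lies between $2$ and $4$. We expect it to be $4$, but have not proved this.

The order of the group measures how many permutations an observable may involve, and is not a gate count. It would be interesting to know how fast the best exponent for groups of order at most $C^N$ approaches $I(s|r)$ as $C\to\infty$. Batches of a fixed size give an upper bound on the loss. A matching lower bound would require a quantitative form of Proposition 6.

## References

1. M. Keyl and R. F. Werner, Phys. Rev. A **64**, 052311 (2001).
2. R. Alicki, S. Rudnicki and S. Sadowski, J. Math. Phys. **29**, 1158 (1988).
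3. M. Keyl, Rev. Math. Phys. **18**, 19 (2006).
4. M. Hayashi and K. Matsumoto, Phys. Rev. A **66**, 022311 (2002).
5. M. Christandl and G. Mitchison, Commun. Math. Phys. **261**, 789 (2006).
6. A. Botero, M. Christandl and P. Vrana, *Large deviation principle for moment map estimation*, arXiv:2004.14504.
7. A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *The Keyl–Werner algorithm is not optimal for spectrum estimation*, arXiv:2607.27117.
8. A. Bakshi, A. V. Singh and X. Tan, *Optimal spectrum estimation*, arXiv:2609.30171.
9. S. Brahmachari, D. Jakab, H. D. Pfister and I. Marvian, *Unitary Schur sampling of qudits via random SWAP tests: hunt for antisymmetry*, arXiv:2610.02103.
10. M. Kada, H. Nishimura and T. Yamakami, J. Phys. A **41**, 395309 (2008).
11. Z. P. Bradshaw, M. L. LaBorde and M. M. Wilde, *Cycle index polynomials and generalized quantum separability tests*, arXiv:2208.14596.
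12. H. Buhrman, D. Grinko, P. Verduyn Lunel and J. Weggemans, *Permutation tests for quantum state identity*, arXiv:2405.09626.
13. W. Pusz and S. L. Woronowicz, Commun. Math. Phys. **58**, 273 (1978).
14. A. Lenard, J. Stat. Phys. **19**, 575 (1978).
15. K. Matsumoto and M. Hayashi, Phys. Rev. A **75**, 062338 (2007).
16. L. Babai and L. Pyber, J. Combin. Theory Ser. A **66**, 160 (1994).
17. A. Maróti, J. Algebra **258**, 631 (2002).
18. J. D. Dixon and B. Mortimer, *Permutation Groups* (Springer, New York, 1996).
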